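# ATTENTION SINKS AS LEARNED CONTEXT CARRIERS: END-TO-END DYNAMICS OF A TWO-BLOCK TRANSFORMER ON CUE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Language models copy information into punctuation and function words, and later read it back from there. We explain why training builds this detour in a two-block, attention-only Transformer with one-hot tokens, whose four weight matrices are all trained by gradient flow. The task is to report the binary label of one of $K$ equally likely cue words hidden in a long text of length $T$. The surrounding text is independent of the label. It has stable word frequencies with Zipf-like decay, and a clearly most frequent word $w$ of small frequency $f$. We follow training until the loss reaches $T^{-c}$. If $K$ exceeds a polylogarithmic threshold, then $w$ alone learns to retrieve the cue, the second block puts almost all of its attention on $w$, and direct attention to the cue never develops. On unseen text of the same kind, one second-block cache entry for $w$ suffices for confident prediction, while deleting $w$ returns the loss to chance level. When $T$ is a large fixed power of $1/f$, the threshold is sharp. It is an explicit multiple of $\log^2(1/f)$, and below it the model attends directly to the cue and no background word becomes a sink.

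## 1 INTRODUCTION

Trained Transformers give much of their attention to tokens with little meaning, known as *attention sinks* (Xiao et al., 2024). Some of these tokens also hold information about their surroundings. Sentiment is summarized at commas and read back from them (Tigges et al., 2023). Deleting punctuation and articles lowers benchmark accuracy even when the meaning of the text is preserved (Razzhigaev et al., 2025).

This behavior is already used in practice. SepLLM compresses the key–value cache by keeping separators and discarding the distant segments between them (Chen et al., 2025). Such a method relies on training having moved the useful information into the retained tokens.

Anonymous (2026) proposed that frequent tokens become sinks and act as *context carriers*, and analyzed a two-block model. In that analysis the first block is frozen at uniform attention. Every position therefore holds a plain average of its prefix, and a separator carries no more context than its neighbors. The separator sink is established at one moment of training, on the training sequences. This leaves the main question open:

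*Why does training turn an uninformative word into a carrier of context, when the model could attend to the informative word directly?*

We answer this question for the same architecture and initialization, with all weights trained, on a binary cue-retrieval task. Each word has its own query in the first block, and that query learns at a rate proportional to the attention the word receives in the second block. The most frequent word therefore learns to retrieve slightly sooner. This attracts more attention to it, which speeds up its learning further.

Our contributions are as follows. All of them assume long contexts and label-independent, Zipf-like background text with a clear top word of small frequency (Assumption 4.1). They cover training until the loss is $T^{-c}$.

- **Learned carriers.** With enough distinct cues, the most frequent word becomes both the sink and the only carrier (Theorem 4.2). To our knowledge, this is the first proof that training creates a sink which retrieves and relays context.
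- **A sharp threshold.** With few cues and a context that is not exponentially long, training learns direct attention (Theorem 4.4). For polynomial context lengths, the two regimes meet at an explicit threshold.
- **Cache eviction.** In the carrier regime, the sink's cache entries are both sufficient and necessary for confident prediction, also on unseen sequences (Corollary 4.5).

## 2 RELATED WORK

**Attention Sink.** Guo et al. (2024) analyze a simplified head in which attention to a start token and the shrinking of its value reinforce each other. Ran-Milo (2026) proves that certain trigger-conditional tasks require a sink. In both works the sink lets a head output nothing. Fesser et al. (2026) distinguish such sinks from *broadcast* sinks, which transmit a nonzero value and are related to the registers of Darcet et al. (2024). They study broadcast sinks through static signatures and experiments. Brauer et al. (2026) observe that a relay through filler tokens can replace direct attention. We prove that a relay emerges on a task that does not require one.

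**Training Dynamics of Transformers.** Tian et al. (2023) show that common tokens lose attention in a one-layer model. Nichani et al. (2024) analyze staged training of a two-layer model with concatenated states. Varre et al. (2026) show that joint training of values and scores polarizes a single softmax. Our comparison of logits through their negative exponentials is close to their order-preservation argument.

We also use the balance law of deep linear networks (Saxe et al., 2014) and the view of learning as a race between pathways (Saxe et al., 2022). Our feedback loop resembles the collapse of expert routing described by Shazeer et al. (2017). Fu et al. (2026) draw that analogy for attention heads, whereas here the experts are the queries of individual words.

## 3 PROBLEM SETUP

**Two-block Transformer.** We use the architecture of Anonymous (2026) with one output logit. The tokens $x_1,\dots,x_T\in[d]$ are embedded as basis vectors $e_{x_j}$.

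**First Block.** With query–key matrix $U$ and value matrix $V$ in $\mathbb R^{d\times d}$,
$$o_j=\frac{\sum_{i\le j}\exp(U_{x_jx_i})\,e_{x_i}}{\sum_{i\le j}\exp(U_{x_jx_i})},\qquad h_j=(e_{x_j},\,V^\top o_j)\in\mathbb R^{2d}.$$

**Second Block and Prediction.** With query–key matrix $W\in\mathbb R^{2d\times 2d}$ and value weights $\beta\in\mathbb R^{2d}$,
$$z_j=h_T^\top Wh_j,\qquad a=\operatorname{softmax}(z),\qquad \hat y=\sum_{j}a_j\,h_j^\top\beta .$$

**Training algorithm.** For a label $y=\pm1$, the margin is $m=y\hat y$ and the loss is $\mathcal L=\mathbb E\log(1+e^{-m})$. All of $U,V,W,\beta$ follow gradient flow on $\mathcal L$ at the same rate. They start from $U=0$, $V=I$, $W=0$, $\beta=0$.

## 4 TRAINING DYNAMICS ANALYSIS OF CONTEXT CARRIERS

### 4.1 Carrier Sink

**Dataset.** Fix $\delta\in(0,1/2)$. The vocabulary has four disjoint parts:

- a set $\mathcal S$ of $K\ge2$ *cues*, half with label $y_s=+1$ and half with $y_s=-1$;
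- a set $\mathcal C$ of *common words*, with frequencies $p_u>0$;
- a set $\mathcal R$ of *rare words*;
- a question token $q$.

A *template* has $x_T=q$, a blank at a position $\sigma\in[\delta T,(1-\delta)T]$, and common or rare words elsewhere. Let $N_u(j)$ count the occurrences of $u$ among its first $j$ positions. The template is *typical* if
$$\sum_{u\in\mathcal C}|N_u(j)-jp_u|\le\eta T\quad(j\le T),\qquad N_u(T)\le\eta T\quad(u\in\mathcal R).$$
Filling its blank with a cue $s$ gives a *typical sequence* with label $y_s$.

Training sequences are obtained by drawing a template from an **arbitrary** distribution on typical templates, and a cue uniformly and independently. The distribution may be supported on a single template. Put $\ell=\mathbb E\log(T/\sigma)$.

Let $w$ be the most frequent common word, and set
$$f=p_w,\qquad M=\frac{K\log T}{f},\qquad \lambda=\log M .$$

**Assumption 4.1.** For a large absolute constant $C_0$ and a large $M_0(\delta)$:

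1. $p_u\le(1-\delta)f$ for every common word $u\ne w$.
2. $\sum_{u\in\mathcal C}p_u\le\lambda^2f$ and $f\le\lambda^{-6}$.
3. $T^{-1/2}\le\eta\le M^{-C_0}$ and $M\ge M_0(\delta)$.

One example is a long text of distinct words with a separator every $1/f$ positions. Another is i.i.d. text following Zipf's law on $T$ words, with $K\le\exp((\log T)^{1/7})$. There $f\sim1/\log T$, and we take $\eta=M^{-C_0}$ and let $\mathcal C$ be the top $\lceil2f/\eta\rceil$ words. By Hoeffding's inequality the text is typical with probability $1-o(1)$, and we condition on this event.

Below, $c,c_1,C>0$ depend only on $\delta$, and $o(1)$ refers to $M\to\infty$. Let $t_*$ be the first time at which $\mathcal L=T^{-c_1}$. Let $b_j=o_j(s)$ be the first-block attention that position $j$ gives to the cue.

**Theorem 4.2 (Carrier Sink).** *Under Assumption 4.1, suppose that*
$$K\ge(1+\delta)\frac{\lambda^2}{2\pi\ell^2}.$$
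*Then $t_*\le C\lambda T\sqrt K$. There is a time $t_0<t_*$ with $\mathcal L(t_0)=\log2-o(1)$ such that the following hold on every typical sequence, whether or not it occurs in training.*

1. ***Sink.** For all $t\in[t_0,t_*]$,*
$$\sum_{j:\,x_j=w}a_j\ge1-\frac{C}{K\log T}.$$
2. ***Exclusive carrier.** At time $t_*$, every occurrence $j$ of $w$ after the cue has $b_j\ge cf/\sqrt K$. For all $t\le t_*$, every position with $x_j\ne w$ has $b_j\le C/T$.*
3. ***No direct attention.** For all $t\le t_*$, we have $a_\sigma\le C/T$.*
4. ***Confident prediction.** At time $t_*$, we have $m\ge c\log T$.*

The sink is thus complete before the loss has visibly moved. Its cause differs from that in Anonymous (2026), where the frequent token acquires a large value of its own. Here the value assigned to every background word is exactly zero at all times (Lemma A.1). The word $w$ attracts attention only through what it retrieves.

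Two logits per word describe the mechanism. The *retrieval logit* is $\theta_u=U_{us}$, which by symmetry is the same for all cues $s$. The *sink logit* $\gamma_u$ is the $(q,u)$ entry of the upper-left $d\times d$ block of $W$.

**Lemma 4.3 (Winner Takes All).** *In the setting of Theorem 4.2, for $t\le t_*$ and every common word $u\ne w$,*
$$1-e^{-\theta_u}\le(1-\tfrac\delta2)(1-e^{-\theta_w})+o(1),\qquad 1-e^{-\gamma_u}\le(1-\tfrac\delta2)(1-e^{-\gamma_w})+o(1).$$

However large the logits of $w$ become, those of its competitors stay below $\log(3/\delta)$. Any fixed relative advantage in frequency therefore decides the outcome.

### 4.2 Direct Attention and the Sharp Threshold

The task can always be solved without a carrier, by giving the cues large second-block logits. With few cues, training finds this solution.

**Theorem 4.4 (Direct Attention).** *Under Assumption 4.1, suppose that $\log T\le f^{-1/4}$ and*
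$$K\le(1-\delta)K_*,\qquad K_*:=\frac{\log^2(1/f)}{2\pi\ell^2}.$$
*Then $t_*<\infty$. On every typical sequence and for all $t\le t_*$, each background word receives total attention at most $2f$, and $b_j\le C/T$ for all $j$. At time $t_*$, we have $a_\sigma\ge1-C/\log^2T$.*

Suppose that $T$ is a large fixed power of $1/f$, with $f\to0$. Then $\lambda=\log K+(1+o(1))\log(1/f)$. Under Assumption 4.1, Theorem 4.2 therefore applies whenever $K\ge(1+2\delta)K_*$. Since $\delta$ can be taken arbitrarily small, **$K_*$ is a sharp threshold between direct attention and a carrier sink**. The background text can be identical on its two sides.

### 4.3 Compatibility with Cache Eviction

Evicting a position means removing it from the second-block softmax.

**Corollary 4.5 (Sufficiency and Necessity).** *In the setting of Theorem 4.2, at time $t_*$ and on every typical sequence:*

1. *If only the occurrences of $w$ are kept, the margin is at least $c\log T$. The same holds if only the last occurrence is kept.*
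2. *If all occurrences of $w$ are evicted, or are deleted from the input, the margin lies in $[0,CM/T]$. The loss is then $\log2-o(1)$.*

The trained model thus depends on a word that is statistically independent of the label.

## 5 PROOF SKETCH

### 5.1 Proof Sketch for the Carrier Sink

**Reduced dynamics.** We use $\tau=\|\beta\|^2/2$ as the clock. Let $A_u$ be the attention received by word $u$, and $\Omega_u$ the share of the margin that passes through it. To leading order,
$$\frac{d\theta_u}{d\tau}=\frac{\Omega_u}{K},\qquad \frac{d\gamma_u}{d\tau}=\Omega_u-A_u,\qquad A_u\propto p_ue^{\gamma_u},\qquad \Omega_u\propto A_ue^{\theta_u}.$$
A lead in either logit increases the lead in the other. The exponentials cancel in the variables $1-e^{-\theta_u}$ and $1-e^{-\gamma_u}$, which gives Lemma 4.3.

**Control of the other parameters.** Training the first block also changes the keys and queries of the second. We bound these effects by the total variation of the sink logits, multiplied by the small factor $\|p\|_2$. The ordering of the words keeps this variation polylogarithmic, although $\tau$ can reach order $M$.

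### 5.2 Proof Sketch for the Threshold

The direct route has a value $\alpha$ and a logit close to $\alpha^2/(2K)$. The relay passes through two trained value matrices, so its value grows like $e^{2\varphi}$ in a rescaled time $\varphi$. Before either route takes over,
$$\frac{d\alpha}{d\varphi}\approx\frac1\ell\, e^{\alpha^2/(2K)}.$$
This equation blows up at $\varphi=\ell\sqrt{\pi K/2}$. The carrier takes over when $e^{2\varphi}$ reaches roughly $1/f$. Equating the two times gives $K_*$.

## 6 CONCLUSION

In this model, end-to-end training turns the most frequent word into an attention sink by teaching it to retrieve context. The resulting relay generalizes, permits cache eviction, and makes the model dependent on an uninformative word.

The results are asymptotic, and we report no experiments. They concern one noiseless cue per sequence and a shared question token. The model has no normalization, no MLP, and no residual connection around the second block. We make no claim about times after $t_*$. Deeper models and full next-token prediction remain open.

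## APPENDIX OVERVIEW

- **Appendix A** derives the symmetries and the exact gradients.
- **Appendix B** reduces the dynamics to equations indexed by words.
- **Appendix C** proves Theorem 4.2, Lemma 4.3 and Corollary 4.5.
- **Appendix D** proves Theorem 4.4.

## A BASIC CALCULATION

Unmarked norms are Euclidean or operator norms. Put $n=K^{-1/2}\sum_{s\in\mathcal S}y_se_s$. Call a vector of $\mathbb R^d$ *even* if its cue coordinates are all equal, and a vector of $\mathbb R^{2d}$ even if both halves are. Even vectors of $\mathbb R^d$ are orthogonal to $n$.

**Lemma A.1 (Symmetry).** *Along the flow, $\beta=(\alpha n,\nu n)$ and $Vn=V^\top n=\mu n$ for scalars $\alpha,\nu,\mu$. The matrices $V,W$ and their transposes preserve even vectors. The numbers $\theta_u=U_{us}$ for $u\notin\mathcal S$, and $\gamma_*:=\gamma_s$, do not depend on $s\in\mathcal S$. The quantities $a_j,b_j,m$ depend only on the template, and*
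$$m=K^{-1/2}(\alpha a_\sigma+\mu\nu P),\qquad P:=\sum_ja_jb_j. \tag{1}$$

*Proof.* Let $\Pi$ permute the cues so that all labels are preserved or all are reversed, and let $\Pi_2=\operatorname{diag}(\Pi,\Pi)$. Consider the orthogonal map
$$(U,V,W,\beta)\mapsto(\Pi U\Pi^\top,\ \Pi V\Pi^\top,\ \Pi_2W\Pi_2^\top,\ \pm\Pi_2\beta),$$
with the minus sign when labels are reversed. The new model's margin on the permuted sequence equals the old model's margin on the original sequence. So the map preserves $\mathcal L$. It fixes the initialization, and hence the whole trajectory.

The vectors fixed by every $\Pi$ are the even ones. Those fixed by every signed map $\pm\Pi$ are the multiples of $n$. All claims follow. ∎

Let $g=1/(1+e^m)$. Differentiating the loss in $\beta$ gives
$$\dot\alpha=K^{-1/2}\,\mathbb E[ga_\sigma],\qquad \dot\nu=K^{-1/2}\mu\,\mathbb E[gP]. \tag{2}$$
As long as $\mu>0$, we have $\alpha,\nu,m>0$ for $t>0$. The clock $\tau=(\alpha^2+\nu^2)/2$ then satisfies $\dot\tau=\mathbb E[gm]>0$.

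A prime denotes $d/d\tau$, and an unmarked integral is taken in $\tau$ from $0$ to the current time. Define $\widehat{\mathbb E}[\,\cdot\,]=\mathbb E[gm\,\cdot\,]/\mathbb E[gm]$. Under $\widehat{\mathbb E}$ the cue is still uniform and independent of the template. Put
$$\bar\omega_j=\frac{\mu\nu a_jb_j}{\sqrt K\,m},\qquad \omega_j=\bar\omega_j+\mathbf 1_{j=\sigma}\frac{\alpha a_\sigma}{\sqrt K\,m},\qquad \xi_j=\omega_j-a_j,$$
$$\Delta=\sum_j\xi_jh_j,\qquad\psi=\sum_j\xi_jo_j,\qquad J_j=\operatorname{diag}(o_j)-o_jo_j^\top .$$
Note that $\sum_j\omega_j=1$. Let $\kappa$ and $r$ be the second halves of $W^\top h_T$ and $W\Delta$.

**Lemma A.2 (Gradients).**
$$W'=\widehat{\mathbb E}[h_T\Delta^\top],\qquad V'=\frac{\nu\nu'}{\mu}\,nn^\top+\widehat{\mathbb E}[\psi\kappa^\top+o_Tr^\top], \tag{3}$$
$$U'=\widehat{\mathbb E}\Big[\sum_je_{x_j}\big(\bar\omega_j(e_s-o_j)+\xi_jJ_jV\kappa\big)^\top+e_q(J_TVr)^\top\Big]. \tag{4}$$

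*Proof.* In the clock $\tau$, each parameter moves along $\widehat{\mathbb E}\nabla\log m$. We have $\partial\log m/\partial z_j=\xi_j$, which gives $W'$. The gradient of $\log m$ in the second half of $h_j$ is
$$\frac{ya_j\nu}{m}\,n+\xi_j\kappa+\mathbf 1_{j=T}\,r .$$
This half equals $V^\top o_j$, and the Jacobian of $o_j$ in row $x_j$ of $U$ is $J_j$. For $V'$, use that $y\sum_ja_jo_j$ averages over cues to $Pn/\sqrt K$. For $U'$, use $yJ_jn=K^{-1/2}b_j(e_s-o_j)$. ∎

## B REDUCTION TO WORDS

**Conventions.** In the appendices, $c$, $C$, $O(\cdot)$ and $\asymp$ depend only on $\delta$. A small constant $\varepsilon$ is chosen after them, and $M_0$ is chosen after $\varepsilon$. We set $c_1=\varepsilon^2$. Constants $c',C'$ may depend on $\varepsilon$.

The symbol $\zeta$ denotes any quantity of norm at most $M^{A}\eta^{1/4}$, where $A$ is an absolute exponent independent of $C_0$. We write $\zeta_u$ for a family with $\sum_u|\zeta_u|=\zeta$. Only finitely many exponents occur, so we choose $C_0$ to make every $\zeta$ at most $M^{-10}$. Note that
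$$T^{-1/2}=\zeta,\qquad\|p\|_1=o(1),\qquad\|p\|_2\le\sqrt{f\|p\|_1}\le\lambda f.$$

Define
$$B=W-(e_q,0)(\gamma,0)^\top,\quad \widetilde V=V-I-(\mu-1)nn^\top,\quad b=e^{\theta_w}/T,\quad\Gamma=\log(5/\delta).$$
The vectors $\kappa$ and $r$ are also the second halves of $B^\top h_T$ and $B\Delta$. The following conditions hold strictly at $t=0$.

- **(R1)** $\tau\le\lambda M$ and $\mathcal L\ge T^{-\varepsilon^2}$.
- **(R2)** The quantities $\|B\|$, $\|\widetilde V\|$ and $|\mu^2-\nu^2-1|$ are at most $\varepsilon$. So is $|\gamma_u|$ for $u\in\mathcal R\cup\{q\}$. So is $|U_{uv}|$, unless $u\in\mathcal C$ and $v\in\mathcal C\cup\mathcal S$.
- **(R3)** $b\le\varepsilon$ and $\gamma_w\ge-\varepsilon$. For $u,v\in\mathcal C$, we have $U_{uv}\le\varepsilon$ and $\theta_u\ge-\varepsilon$. For $u\in\mathcal C\setminus\{w\}$, we have $\theta_u\le\min(\theta_w+\varepsilon,\Gamma)$ and $\gamma_u\le\min(\gamma_w+\varepsilon,\Gamma)$.
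- **(R4)** $\gamma_*\le\Gamma$.

Under (R1) and (R2), we have $\mu>0$ and $\|V\|\le M$, and the integral of a $\zeta$ is again a $\zeta$.

We merge all rare words into one word, denoted $0$. It has frequency $p_0=1-\|p\|_1$ and parameters $\gamma_0=\theta_0=U_{0v}=0$. Let $\mathcal C_0=\mathcal C\cup\{0\}$. For each row $u$ put
$$Y_u=p_0+\sum_{v\in\mathcal C}p_ve^{U_{uv}},\qquad o^u=\frac1{Y_u}\sum_{v\in\mathcal C}p_ve^{U_{uv}}e_v,$$
and for $u\notin\mathcal S$ put $R_u=e^{\theta_u}/Y_u$. Under (R2) and (R3), $Y_u=1+o(1)$ and $o^u_v\le2p_v$. Call position $j$ *late* if $j\ge\sqrt\eta\,T$.

**Lemma B.1.** *Suppose (R1)–(R3) have held up to the current time. Then the following hold, on every typical sequence.*

*(a) We have $b_j\asymp e^{\theta_{x_j}}/T$ for $j>\sigma$, and $b_\sigma\asymp1/T$. Also $\|V\kappa\|=O(\varepsilon)$ and $z_j=\gamma_{x_j}+O(\varepsilon)$. For $j\ne\sigma$, we have $a_j,\omega_j\le C/(fT)$.*

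*(b) For $u\in\mathcal R\cup\{q\}$, column $u$ of the first half of $W$ is $\zeta$, and so is each entry of column $u$ of $U$. For $u\in\mathcal R$, row $u$ of $U$ is $\zeta$.*

*(c) For late $j$, we have $o_j=(1-b_j)o^{x_j}+b_je_s+\zeta$. If such a position holds the word $u\in\mathcal C_0$, then*
$$z_j=\gamma_u+\chi_u+O(b)+\zeta,\qquad b_j=\mathbf 1_{j>\sigma}\,(1+O(b)+\zeta)\,R_u/j,$$
*where $\chi_u=O(\varepsilon)$ depends on neither $j$ nor the sequence.*

*(d) We have $\mu^2=1+\nu^2+\zeta$. With $\bar\psi=\widehat{\mathbb E}\psi$, and for each cue $s$,*
$$\|B'\|+\|\widetilde V'\|+\|U_{q\cdot}'\|\le C\big(\|p\|_2\|\gamma'\|+\|\bar\psi\|\big)+\zeta,\qquad \|U_{s\cdot}'\|_\infty\le\widehat{\mathbb E}\big[\bar\omega_\sigma+Cf|\xi_\sigma|\big].$$

*Proof.* (a) All but an $o(1)$ fraction of a late prefix consists of rare words. In the first softmax, rare words have weight $\asymp1$, other non-cue tokens have weight at most $2$, and the cue has weight at most $T$. This gives the claims on $b_j$. It also gives $o_j(v)\le C\sqrt\eta$ for late $j$ and $v\in\mathcal R\cup\{q\}$.

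Since $b_T=O(1/T)$, the vector $h_T$ is within $\zeta$ of an even vector of norm at most $2$. On even vectors, $V$ acts as $I+\widetilde V$. Hence $\|V\kappa\|=O(\varepsilon)$ and
$$z_j=\gamma_{x_j}+(B^\top h_T)_{x_j}+o_j^\top V\kappa=\gamma_{x_j}+O(\varepsilon). \tag{5}$$
There are at least $\delta fT/2$ occurrences $i$ of $w$ after the cue. Each has $a_i\ge ca_j$ and $b_i\ge cb_j$ for all $j\neq\sigma$. The last claim follows because $a$ and $\omega$ both sum to one.

(b) A word in $\mathcal R\cup\{q\}$ occupies at most $\eta T$ positions. By (a), their total weight under $a$ and $\omega$ is at most $C\eta/f$. Equations (3) and (4) then show that its column of $W$, and its row of $U$ if it is rare, move at speed $\zeta$.

In its column of $U$, each term of (4) carries a factor $o_j(u)$. This factor is $\zeta$ at late positions, and the other positions have total weight at most $C\sqrt\eta/f$. All remaining factors are polynomial in $M$. Now integrate.

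(c) By (b) and typicality, the non-cue part of the first-block denominator at a late position is $(1+\zeta)jY_{x_j}$. The rare coordinates of $o_j$ are at most $C\sqrt\eta$ and sum to at most one, so their Euclidean norm is $\zeta$. This gives the formulas for $o_j$ and $b_j$.

In particular $h_T=\bar h+\zeta$ with $\bar h=(e_q,V^\top o^q)$, and $\kappa=\bar\kappa+\zeta$ with $\bar\kappa$ the second half of $B^\top\bar h$. Both $\bar h$ and $\bar\kappa$ are even and independent of the sequence. Substituting in (5) gives the formula for $z_j$, with $\chi_u=(B^\top\bar h)_u+(o^u)^\top V\bar\kappa$. For $u=0$ the first term is omitted, by (b).

(d) The vectors $\bar\psi$, $\bar\Delta=\widehat{\mathbb E}\Delta=(\gamma',V^\top\bar\psi)$ and $\bar r=\widehat{\mathbb E}r$ are even. By (c), equations (3) and (4) become
$$W'=\bar h\bar\Delta^\top+\zeta,\qquad V'=\frac{\nu\nu'}\mu nn^\top+\bar\psi\bar\kappa^\top+o^q\bar r^\top+\zeta,$$
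$$(U_{q\cdot}')^\top=\big(\operatorname{diag}(o^q)-o^q(o^q)^\top\big)V\bar r+\zeta .$$
Thus $\mu'=n^\top V'n=\nu\nu'/\mu+\zeta$, which integrates to the first claim. The first speed bound follows from $\|o^q\|\le2\|p\|_2$, $\|\bar\kappa\|\le2\varepsilon$ and $\|\bar r\|\le\varepsilon\|\bar\Delta\|$. The second follows from (4) and $\|o_\sigma\|_\infty\le Cf$. ∎

For $u\in\mathcal C_0$ define
$$A_u=\widehat{\mathbb E}\sum_{j:\,x_j=u}a_j,\qquad \Omega_u=\widehat{\mathbb E}\sum_{j:\,x_j=u}\omega_j,\qquad D_u=\Omega_u-A_u .$$
By (3), $\gamma_u'=D_u$ exactly for $u\in\mathcal C$. Put $\Omega_*=\widehat{\mathbb E}\omega_\sigma$ and $Z=\sum_{u\in\mathcal C_0}p_ue^{\gamma_u}$. Let $\tilde A$ be the probability vector on $\mathcal C_0$ proportional to $p_ue^{\gamma_u+\chi_u}$, and put $\bar R=\sum_u\tilde A_uR_u$. Then
$$Z\bar R=(1+O(\varepsilon))\sum_{u\in\mathcal C_0}p_ue^{\gamma_u+\theta_u}\ \ge\ 1-O(\varepsilon). \tag{6}$$

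**Lemma B.2 (Update Rules).** *Suppose (R1)–(R4) have held up to the current time. On every typical sequence,*
$$a_\sigma=(1+O(\varepsilon))\frac{e^{\gamma_*}}{ZT},\qquad P=(1+O(\varepsilon))\frac{\bar R\log(T/\sigma)}{T}. \tag{7}$$
*For $u\in\mathcal C_0$,*
$$A_u=(1+O(\varepsilon))\frac{p_ue^{\gamma_u}}{Z}+\zeta_u,\qquad \Omega_u=(1+O(b))(1-\Omega_*)\frac{R_u}{\bar R}A_u+\zeta_u. \tag{8}$$
*For $u,v\in\mathcal C$,*
$$K\theta_w'=\Omega_w+O(b)(\Omega_w+A_w),\qquad K\theta_u'=\Omega_u+\zeta\quad(u\ne w), \tag{9}$$
$$U_{uv}'=-o^u_v\big[\Omega_u+O(\varepsilon)(\Omega_u+A_u)\big]+\zeta . \tag{10}$$
*Finally,*
$$\int\Omega_*=\frac{\alpha^2}2+\zeta,\qquad\gamma_*=\frac{\alpha^2}{2K}+\zeta, \tag{11}$$
$$\|p\|_2\|\gamma'\|+\|\bar\psi\|\le C\lambda f\Big(\Omega_*+\sum_{u\in\mathcal C}|D_u|\Big)+Cb\big(K^{-1/2}+\|o^w\|\big)+\zeta . \tag{12}$$

*Proof.* By (R4) and Lemma B.1(a), the cue, the question token and the non-late positions together receive attention $\zeta$. They also contribute only a fraction $\zeta$ of $P$. In particular $a_\sigma,\bar\omega_\sigma=\zeta$.

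Typicality and summation by parts give, for $u\in\mathcal C_0$,
$$\frac{N_u(T)}T=p_u+\zeta_u,\qquad\sum_{j>\sigma:\,x_j=u}\frac1j=p_u\log\frac T\sigma+\zeta_u .$$
By (R3), $e^{\gamma_u}/Z\le C/f$ and $R_u/\bar R\le C/f$. Lemma B.1(c) therefore gives, on each sequence,
$$\sum_{j:\,x_j=u}a_j=(1+O(b))\tilde A_u+\zeta_u,\qquad \sum_{j:\,x_j=u}a_jb_j=\frac{\bar R\log(T/\sigma)}T\Big[(1+O(b))\frac{R_u}{\bar R}\tilde A_u+\zeta_u\Big].$$
Together with (5) and $\bar\omega_j=(1-\omega_\sigma+\bar\omega_\sigma)a_jb_j/P$, these imply (7) and (8).

By (4) and $\|V\kappa\|=O(\varepsilon)$,
$$K\theta_u'=\widehat{\mathbb E}\sum_{j:\,x_j=u}\big[\omega_j(1-b_j)+O(\varepsilon)b_j|\xi_j|\big],\qquad U_{uv}'=\widehat{\mathbb E}\sum_{j:\,x_j=u}o_j(v)\big[-\omega_j+O(\varepsilon)|\xi_j|\big].$$
These give (9) and (10), since $b_j=O(b)$ always and $b_j=O(1/T)$ when $x_j\ne w$. For (11), integrate $\alpha\alpha'=\widehat{\mathbb E}[\omega_\sigma-\bar\omega_\sigma]$ and $K\gamma_*'=\widehat{\mathbb E}[\omega_\sigma-a_\sigma]$.

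For (12), the rare coordinates of $\gamma'$ are each at most $C\eta/f$ and have absolute sum at most $2$. Hence $\|\gamma'\|\le\Omega_*+\sum_{\mathcal C}|D_u|+\zeta$. Next, Lemma B.1(c) gives
$$\bar\psi=\sum_{u\in\mathcal C_0}D_uo^u+\widehat{\mathbb E}[\xi_\sigma o_\sigma]+\widehat{\mathbb E}\Big[\sum_{j:\,x_j=w}\xi_jb_j\,(e_s-o^w)\Big]+\zeta .$$
Now use $\|o^u\|\le2\|p\|_2$, the bound $\|o_\sigma\|\le2\|p\|_2+\zeta$, the equality $\|\widehat{\mathbb E}e_s\|=K^{-1/2}$, and
$$D_0+\sum_{u\in\mathcal C}D_u+\Omega_*=\zeta, \tag{13}$$
which follows from $\sum_j\xi_j=0$. ∎

## C CARRIER SINK: COMPLETE PROOF

Assume the hypotheses of Theorem 4.2. Work on the maximal initial interval on which (R1)–(R4) hold. Steps 1–6 show that all these conditions, except the lower bound on $\mathcal L$, remain strict. Put $\varphi=\operatorname{arsinh}\nu$. By (R1), $\varphi\le(1+o(1))\lambda/2$.

**Step 1: The direct route stays closed.** By (2) and Lemma B.1(d),
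$$\dot\varphi=(1+\zeta)K^{-1/2}\,\mathbb E[gP]. \tag{14}$$
With (7), this gives
$$\frac{d\alpha}{d\varphi}=(1+O(\varepsilon))\frac{e^{\gamma_*}}{Z\bar R}\cdot\frac{\mathbb E g}{\mathbb E[g\log(T/\sigma)]}\le(1+O(\varepsilon))\frac{e^{\gamma_*}}{\ell}.$$
If $Z\bar R\ge\ell/\delta$, the inequality follows from $\log(T/\sigma)\ge\delta$. Otherwise all margins are $\zeta$ by (1) and (7), so $g=\frac12+\zeta$, and the inequality follows from (6).

By (11) and the lower bound on $K$,
$$\int_0^\alpha e^{-x^2/(2K)}dx\le(1+O(\varepsilon))\frac\lambda{2\ell}\le\Big(1-\frac\delta4\Big)\sqrt{\frac{\pi K}2}.$$
So a standard Gaussian $G$ satisfies $\delta/4\le\Pr(|G|>\alpha/\sqrt K)\le e^{-\alpha^2/(2K)}$. Hence $\gamma_*\le\log(4/\delta)+\zeta$, and (R4) is strict.

We also obtain $\alpha\le C\varphi\le C\min(\lambda,\mu\nu)$. By (7) and (11), it follows that
$$\int\Omega_*\le C\lambda^2,\qquad\frac{\omega_\sigma}{1-\omega_\sigma}\le\frac C{Z\bar R},\qquad m\asymp\frac{\mu\nu\bar R}{T\sqrt K}. \tag{15}$$
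In particular $1-\Omega_*\ge c$.

**Step 2: The word $w$ retrieves best.** By (R3) and (8), we have $A_w\ge cf$, $\bar R\le CR_w$, and $A_u\le CA_w$ for $u\in\mathcal C$. Thus $\Omega_w\ge cA_w$, and (9) gives
$$K\theta_w'=(1+O(\varepsilon))\Omega_w\ge cf . \tag{16}$$
Since $\theta_w\le\log T$, we get $\tau\le CM<\lambda M$. By (9), $\theta_u\ge-\zeta$ for all $u\in\mathcal C$.

For $u\in\mathcal C\setminus\{w\}$, (8) and the frequency gap give
$$\Omega_u\le(1-\delta+O(\varepsilon))\,e^{\theta_u-\theta_w}\,\Omega_w+\zeta .$$
Therefore $e^{-\theta_u}\theta_u'\le(1-\frac\delta2)e^{-\theta_w}\theta_w'+\zeta$, and integration yields
$$1-e^{-\theta_u}\le(1-\tfrac\delta2)(1-e^{-\theta_w})+\zeta . \tag{17}$$
Consequently $\theta_u\le\log(3/\delta)$ and $\theta_u\le\theta_w+\zeta$.

By (10) and Grönwall's inequality, $e^{-U_{uv}}\le C(1+\tau)$. Multiplying (10) by $-e^{-U_{uv}}$ and integrating then gives
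$$e^{-U_{uv}}=1+p_v\int\big[\Omega_u+O(\varepsilon)(\Omega_u+A_u)\big]+\zeta\qquad(u,v\in\mathcal C). \tag{18}$$
The integrand is $(1+O(\varepsilon))\Omega_w$ for $u=w$, and at most $(1-\frac\delta2)\Omega_w$ for $u\ne w$. Hence $Y_w\le Y_u+\zeta$ for every $u\in\mathcal C_0$, and
$$R_u\le(1+\zeta)R_w\qquad(u\in\mathcal C_0). \tag{19}$$

**Step 3: Attention moves in favor of $w$.** We claim that at all times
$$D_0\le\zeta,\qquad D_w\ge-\Omega_*A_w-\zeta,\qquad D_u\le\frac{A_u}{A_w}D_w^++\zeta_u\quad(u\in\mathcal C). \tag{20}$$
Here $D^+$ and $D^-$ denote positive and negative parts. Put $X=fe^{\gamma_w+\theta_w}/(1+fe^{\gamma_w})$. The caps in (R3) give $Z\asymp1+fe^{\gamma_w}$ and $\bar R\asymp1+X$. By (5), the attention outside the occurrences of $w$ is $\asymp1/Z$ on every typical sequence. Let $X_0$ be a large constant depending only on $\delta$.

*Suppose $X\ge X_0$.* A position $j\ne\sigma$ with $x_j\ne w$ has $\omega_j\le a_jb_j/P\le Ca_j/X$. By (15), $\omega_\sigma\le C/(ZX)$. Hence $D_u\le0$ for all $u\in\mathcal C_0\setminus\{w\}$, and $1-\Omega_w\le\frac12(1-A_w)$. In particular,
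$$\Omega_w\ge\tfrac12,\qquad D_w\ge\tfrac12(1-A_w)\ge\frac c{1+fe^{\gamma_w}}. \tag{21}$$
This proves (20) in this case. Both $\gamma_w$ and $\theta_w$ increase, so $X$ never falls below $X_0$ again.

*Suppose $X<X_0$.* Then this has held since time $0$. Throughout, $e^{\theta_w}\le C/f$, $b=\zeta$ and $\bar R=O(1)$. By (8), $A_u\le C\Omega_u+\zeta$, so the integrand in (18) is at least $-\zeta$. Hence $Y_u\le1+\zeta$ and $R_u\ge1-\zeta$.

Together with (19), this shows that every $R_u$, and their average $\bar R$, lie between $1-\zeta$ and $R_w+\zeta$. Since $b=\zeta$, (8) reads
$$D_u=A_u\big[(1-\Omega_*)R_u/\bar R-1\big]+\zeta_u .$$
Recalling that $R_0=1$, we obtain (20).

**Step 4: The sink logits.** By (8), $(e^{-\gamma_u})'\le C+\zeta e^{-\gamma_u}$, so $e^{-\gamma_u}\le C(1+\tau)$. Since $e^{-\gamma_w}A_w\le Cf$, (15) and (20) give
$$\int e^{-\gamma_w}D_w^-\le Cf\lambda^2+\zeta=o(1).$$
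Thus $\gamma_w\ge-o(1)$ and $\int e^{-\gamma_w}D_w^+=1-e^{-\gamma_w}+o(1)$.

For $u\in\mathcal C\setminus\{w\}$, (8) and (20) give $e^{-\gamma_u}D_u\le(1-\frac\delta2)e^{-\gamma_w}D_w^++\zeta$. Hence
$$1-e^{-\gamma_u}\le(1-\tfrac\delta2)(1-e^{-\gamma_w})+o(1). \tag{22}$$
Consequently $\gamma_u\le\log(3/\delta)$ and $\gamma_u\le\gamma_w+o(1)$.

Next, $\gamma_w'\le1-A_w\le Ce^{-\gamma_w}/f$, so $\gamma_w\le3\lambda$. Therefore $\int D_w^+=\gamma_w+\int D_w^-\le C\lambda^2$. By (8) and (20),
$$\int\sum_{u\in\mathcal C}D_u^+\le C\lambda^2\,\frac{\|p\|_1}f\le C\lambda^4 .$$
By (13) and $D_0\le\zeta$, we have $\sum_{\mathcal C}D_u^-\le\sum_{\mathcal C}D_u^++\Omega_*+\zeta$. Hence
$$\int\Big(\Omega_*+\sum_{u\in\mathcal C}|D_u|\Big)\le C\lambda^4 . \tag{23}$$
Finally, $A_u\le\Omega_u+D_u^-$ and (10) give $U_{uv}'\le2fD_u^-+\zeta$. So $U_{uv}\le Cf\lambda^4+\zeta=o(1)$ for $u,v\in\mathcal C$.

**Step 5: The sink forms before the loss moves.** Let $t_0$ be the time at which $\theta_w=\frac12\log T$, if there is one in our interval. Up to that time, $b=\zeta$ and all margins are $\zeta$, by (15).

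Once $\theta_w\ge\frac14\log T$, we have $X\ge cfT^{1/4}\ge X_0$. Then (21) gives $(\gamma_w+fe^{\gamma_w})'\ge c$. By (16), raising $\theta_w$ from $\frac14\log T$ to $\frac12\log T$ takes at least $cK\log T$ units of $\tau$. Since $-1\le\gamma_w\le3\lambda$ and $K\ge c\lambda^2$, we conclude that
$$Z\ge fe^{\gamma_w}\ge cK\log T\qquad(t\ge t_0). \tag{24}$$
For $t\ge t_0$ we also have $\bar R\asymp e^{\theta_w}$. Moreover $\nu^2=2\tau-\alpha^2\ge cK\log T$, because $\alpha^2\le CK$. So on every typical sequence,
$$m\asymp\frac{\mu\nu b}{\sqrt K},\qquad cK\log T\le\mu\nu\le CM\qquad(t\ge t_0). \tag{25}$$

**Step 6: The remaining parameters stay small.** Since $\mathcal L\ge T^{-\varepsilon^2}$, some margin is at most $\varepsilon^2\log T$. For $t\ge t_0$, (25) then gives $\sqrt K\,b\le C\varepsilon^2$. In particular $b<\varepsilon$, so all of (R3) is strict.

For $t\ge t_0$, (16) and (18) give
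$$\|o^w\|^2\le\max_vo^w_v\le\frac C{K\theta_w}\le\frac CK .$$
By (16) and (21), $d\tau\le CK\,d\theta_w$ on the same range. Since $db=b\,d\theta_w$, and $b=\zeta$ before $t_0$,
$$\int b\,\big(K^{-1/2}+\|o^w\|\big)\le C\sqrt K\,b+\zeta\le C\varepsilon^2 .$$
Combining this with (12), (23) and Lemma B.1(d) gives
$$\|B\|+\|\widetilde V\|+\|U_{q\cdot}\|\le C\lambda^5f+C\varepsilon^2<\varepsilon,\qquad\|U_{s\cdot}\|_\infty\le Cf\lambda^2+\zeta<\varepsilon .$$
The other quantities in (R2) are $\zeta$, by Lemma B.1(b) and (d). So (R2) is strict.

**Proof of Theorem 4.2 and Lemma 4.3.** The flow exists for all time, because $\mathcal L$ is smooth and bounded below. By Steps 1–6, our interval can end only when $\mathcal L=T^{-\varepsilon^2}$.

We next bound its length. While $\theta_w\le\frac12\log T$, we have $g\ge1/3$ and $P\ge c/T$. Afterwards $P\ge cT^{-1/2}$ and $\mathbb Eg\ge\mathcal L/2\ge T^{-\varepsilon^2}/2$. In both cases (14) gives $\dot\varphi\ge c/(T\sqrt K)$. Since $\varphi\le\lambda$, the interval ends at a time $t_*\le C\lambda T\sqrt K$.

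At $t_*$ some margin is at least $\varepsilon^2\log T-1$. By Step 5, $t_0$ therefore exists, with $t_0<t_*$ and $\mathcal L(t_0)=\log2-o(1)$.

Part 1 follows from (24), since the attention outside $w$ is $\asymp1/Z$. Part 3 follows from (7) and (R4). By (25), all typical sequences have comparable margins, which proves part 4. Also by (25),
$$b\ge c'\,\frac{\sqrt K\log T}{M}=c'\frac f{\sqrt K}\qquad\text{at }t_*.$$
Lemma B.1(a), (R2) and (R3) now give part 2. Lemma 4.3 is (17) and (22). ∎

**Proof of Corollary 4.5.** Each occurrence of $w$ after the cue has $y\,h_j^\top\beta\asymp\mu\nu b/\sqrt K\ge c'\log T$, and earlier occurrences have value $0$. The last occurrence comes after the cue. So does at least a fraction $\delta/2$ of all occurrences, and by (5) all occurrences have comparable attention. This proves part 1.

Without $w$, every position has $b_j=O(1/T)$ and $z_j\le C$, and the rare positions have $z_j\ge-C$. For eviction this is Lemma B.1(a). For deletion, the same proof applies, because the cue remains at a position $\asymp T$ and every prefix containing it remains mostly rare. Hence $a_\sigma,P=O(1/T)$, and (1) gives $0\le m\le CM/T$. ∎

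## D DIRECT ATTENTION: COMPLETE PROOF

Assume the hypotheses of Theorem 4.4, so that $\lambda\le2\log(1/f)$. Work on the maximal initial interval on which:

- $\tau\le f^{-1+\delta/4}$, $\ \gamma_*\ge-1$ and $\mathcal L\ge T^{-\varepsilon^2}$;
- all entries of $U$, all non-cue entries of $\gamma$, and $\|B\|$, $\|\widetilde V\|$, $|\mu^2-\nu^2-1|$ are at most $\varepsilon/2$ in absolute value.

These conditions imply (R1)–(R3), so Lemma B.1 and (14) apply. We have $b_j=(1+O(\varepsilon))/j$ for $j\ge\sigma$. By (5), $a_j=(1+O(\varepsilon))e^{-\gamma_*}a_\sigma$ for $j\ne\sigma$. Hence
$$P-a_\sigma b_\sigma=(1+O(\varepsilon))\,a_\sigma e^{-\gamma_*}\log\frac T\sigma=(1+O(\varepsilon))\frac{1-a_\sigma}T\log\frac T\sigma . \tag{26}$$

**Step 1: The small parameters stay small.** By (26), $P\le Ca_\sigma$. So $\varphi\le C\alpha$ and $\mu\nu/\alpha\le C(1+\nu^2)$. Therefore $\bar\omega_\sigma\le\mu\nu b_\sigma/\alpha=\zeta$.

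For $j\ne\sigma$ we have $a_j,\omega_j\le C/T$. By (3) and (4), the sink logit and the row of $U$ of each common word move at speed $O(f)$. Also $\|\gamma'\|\le2$, and $\|\bar\psi\|\le C\|p\|_2+\zeta$ by Lemma B.1(c). By Lemma B.1(b) and (d), every quantity in the second condition is therefore at most $C\lambda f\tau+\zeta=o(1)$.

**Step 2: The cue logit grows.** In the original time, (3) gives
$$K\dot\gamma_*=K^{-1/2}\,\mathbb E\Big[ga_\sigma\big(\alpha(1-a_\sigma)+\mu\nu(b_\sigma-P)\big)\Big].$$
By (26) and $\log x\le x/e$, we have $b_\sigma\ge P$. So $\gamma_*$ increases. Since $1-a_\sigma\ge(1+2e^{\gamma_*}/T)^{-1}$, comparison with (2) gives $(1+2e^{\gamma_*}/T)\,\dot\gamma_*\ge\alpha\dot\alpha/K$. Thus
$$\gamma_*+\frac{2e^{\gamma_*}}T\ge\frac{\alpha^2}{2K}. \tag{27}$$
If $\alpha^2\ge2K(\log T+2)$, then $e^{\gamma_*}\ge T$, so $a_\sigma\ge1/3$ and every margin is at least $\alpha/(3\sqrt K)$. The lower bound on $\mathcal L$ therefore forces $\alpha\le\sqrt K\log T$ throughout.

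**Step 3: The relay runs out of time.** While $e^{\gamma_*}\le\sqrt T$, all margins are $\zeta$, so $g=\frac12+\zeta$. In that range, (27) gives $\gamma_*\ge\alpha^2/(2K)-o(1)$. Afterwards, (26) gives $P\le CT^{-1/2}a_\sigma$. In both ranges, (2), (14) and (26) imply
$$\frac{d\varphi}{d\alpha}\le(1+O(\varepsilon))\,\ell\,e^{-\alpha^2/(2K)}+CT^{-1/2}.$$
Integrating, and using $K\le(1-\delta)K_*$,
$$\varphi\le(1+O(\varepsilon))\,\ell\sqrt{\pi K/2}+o(1)\le\tfrac12\big(1-\tfrac\delta3\big)\log(1/f).$$
Hence $2\tau=\alpha^2+\nu^2\le K\log^2T+f^{-1+\delta/3}=o(f^{-1+\delta/4})$.

**Proof of Theorem 4.4.** By Steps 1–3, the interval can end only when $\mathcal L=T^{-\varepsilon^2}$. It does end, because $\alpha$ is bounded and $\dot\alpha\ge c\mathcal L/(T\sqrt K)$.

Throughout the interval, $b_j\le C/T$ and $a_j\le(1+O(\varepsilon))/T$ for $j\ne\sigma$. Each background word occurs at most $(f+\eta)T$ times, so it receives total attention at most $2f$.

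At $t_*$ some margin is at least $\varepsilon^2\log T-1$, while $\mu\nu P=\zeta$. Thus $\alpha\ge c'\sqrt K\log T$. By (27), $e^{\gamma_*}\ge c'T\log^2T$, and so $a_\sigma\ge1-C'/\log^2T$ on every typical sequence. ∎
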